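# Differentially Private Selection of the Structural Dimension in Sliced Inverse Regression: Minimax Optimality and Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before sensitive covariates are reduced by sliced inverse regression, one must decide how many directions to keep, and this decision must also be private. We determine, up to logarithmic factors, the smallest eigenvalue $\lambda$ of the kernel matrix at which a differentially private procedure can decide correctly. The result covers every sample size $n$, dimension $p$, sparsity $s$, number of slices $H$ and privacy level $\varepsilon\le1$, and places no bound on the structural dimension. For bounded $H$, the guarantee for the private BIC of Xia, Zhang and Cai requires $\lambda\gg\sqrt{p/n}+p^{3/2}/(n\varepsilon)$, whereas the true limit is $\sqrt p/n+\sqrt p/(n^{3/2}\varepsilon)+1/(n\varepsilon)^2$. Further regimes appear when $H$ grows. Our lower bounds hold under approximate privacy with standard normal covariates. The matching selector is purely private, allows an unknown covariance matrix, and adapts to $\lambda$ and $s$, although it does not run in polynomial time. For standard normal covariates and $H$ proportional to $p$, the exact threshold is $\sqrt{pH}/n$. Privacy leaves even its constant unchanged down to $\varepsilon\approx1/\max(p,\sqrt n)$, and no further.

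*Keywords:* sliced inverse regression, structural dimension, differential privacy, minimax testing.

## 1 Introduction

### 1.1 Sufficient Dimension Reduction

In many regression problems, the response $Y$ depends on a long covariate vector $x\in\mathbb R^p$ through only a few linear combinations. This is expressed by the model
$$Y=f(\beta_1^\top x,\dots,\beta_k^\top x,e),\tag{1}$$
where $f$ is unknown and $e$ is independent noise. The smallest possible $k$ is the *structural dimension*. Sliced inverse regression (SIR; Li, 1991) recovers the span of the $\beta_j$ from the means of $x$ within $H$ slices of the response. Its minimax theory has been developed by Tan et al. (2020), Lin et al. (2021) and Huang et al. (2023).

These optimality results treat $k$ as known. In applications it is chosen by sequential tests (Li, 1991) or an information criterion (Zhu et al., 2006). Since SIR finds at most $H-1$ directions, a theory that leaves $k$ unrestricted must also let $H$ grow.

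### 1.2 Differential Privacy

Differential privacy (DP; Dwork et al., 2006) limits the influence of each record on the distribution of a published result. The requirement applies to every data-dependent choice in an analysis, including the choice of $k$. The cost of releasing this one integer need not resemble the cost of releasing a subspace, so it calls for its own lower bounds.

### 1.3 Related Work and Our Contributions

Xia, Zhang and Cai (2026) study private estimation of the SIR subspace. They select $k$ by applying a BIC to noisy copies of the kernel and covariance matrices. Their Theorem 3 assumes that $H$ and $k$ are bounded and that all nonzero eigenvalues have a common order $\lambda$. A penalty satisfying its conditions exists only if
$$\lambda\gg\sqrt{p/n}+p^{3/2}\sqrt{\log(1/\delta)}/(n\varepsilon).\tag{2}$$
They give no lower bound for this task and no selection guarantee for $p>n$.

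The closest optimality results concern private testing. Narayanan (2022) found the rate for testing whether a Gaussian mean vanishes. Hung (2026) extended it to sparse sub-Gaussian means and to regression. These problems correspond to $H=2$ and $k\in\{0,1\}$, where our rates agree with theirs. Acharya et al. (2018) solved private identity testing on a large alphabet, which resembles the case $p=1$. None of these works treats a matrix with two growing sides, or a null hypothesis containing unknown nonzero directions.

We show how far (2) can be improved. Put $d_s=s\log(ep/s)$ and
$$\rho_0=\frac{\sqrt H}{n^{3/2}\varepsilon}+\frac{H}{n^2\varepsilon}+\min\Big\{\frac{H}{n^2\varepsilon^2},\frac1{n\varepsilon}\Big\},$$
$$\rho_1=\frac{\sqrt{pH}}{n}+\min\Big\{\frac{\sqrt{pH}}{n^{3/2}\varepsilon},\frac{p^{1/3}}{n\varepsilon^{2/3}}\Big\},\qquad \rho_2(s)=\frac{d_s+\sqrt{d_sH}}{n}.$$
Theorems 1–4 show that, up to powers of $\log(nH)$, private selection of $k$ is possible exactly when
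$$\lambda\gtrsim\rho_0+\min\{\rho_1,\rho_2(s)\}.\tag{3}$$
The threshold depends neither on $k$ nor on the spread of the nonzero eigenvalues. Theorem 5 gives the exact constant when $H\asymp p$. Proposition 1 shows that concentrating the signal in one eigenvalue can reduce the cost of privacy polynomially, although it does not improve the non-private rate beyond logarithms.

Several of our tools come from earlier work.

- The paired-slice prior follows Paninski (2008), and the coupling method follows Acharya et al. (2018). The first two terms of $\rho_0$ are counterparts of terms in their bound.
- We construct couplings from Marton's inequality, as in Hung (2026).
- Cross-products of independent observations remove bias, as in Chen and Qin (2010).
- The release step is a version of the shifted inverse mechanism (Fang et al., 2022; Linder et al., 2025).

The main technical work is to build a rank estimator that survives every deletion of about $1/\varepsilon$ records at the signal level (3).

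### 1.4 Notation

Throughout, $n\ge4$, $H\ge2$, $1\le s\le p$ and $0<\varepsilon\le1$. We set
$$L=\log(2nH),\qquad m=\lceil 8L/\varepsilon\rceil,\qquad \bar m=mL.$$
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $[n]=\{1,\dots,n\}$. A vector $z$ is sub-Gaussian with proxy $v$ if $\mathbb E\exp(u^\top z)\le\exp(v\|u\|^2/2)$ for all $u$. Positive constants $c,C$ may change between lines. They are absolute in lower bounds, and in upper bounds they depend only on the constant $K$ introduced below. In Appendix C they may also depend on the fixed parameters of Theorem 5.

## 2 Preliminaries

### 2.1 Sliced Inverse Regression

We observe $n$ independent copies of $(x,Y)$. The slices are fixed, and we identify $Y$ with its slice label in $[H]$. If slices are estimated privately from separate records, our upper bounds apply conditionally on them. Let
$$p_h=\mathbb P(Y=h),\qquad \mu_h=\mathbb E(x\mid Y=h)-\mathbb Ex,\qquad M=\sum_{h}p_h\mu_h\mu_h^\top,\qquad \Sigma=\operatorname{Cov}(x).$$
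Write $1\ge\lambda_1\ge\lambda_2\ge\cdots$ for the generalized eigenvalues of $(M,\Sigma)$, and put $k(\lambda)=\#\{j:\lambda_j\ge\lambda\}$.

Our target is $k=\operatorname{rank}M\le H-1$. It equals the structural dimension under the usual linearity and coverage conditions. Let $B$ contain the first $k$ generalized eigenvectors.

**Assumption A.** For a known constant $K\ge1$:

1. $x-\mathbb Ex$ is sub-Gaussian with proxy $K$;
2. $\lambda_{\min}(\Sigma)\ge1/K$;
3. $1/K\le Hp_h\le K$ for every $h$.

Let $\mathcal P(s,\lambda)$ be the set of distributions that satisfy Assumption A, have $k(\lambda)=k$, and have at most $s$ nonzero rows in $B$.

### 2.2 Differential Privacy

**Definition 1.** A randomized algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P\{\mathcal M(\mathcal D)\in E\}\le e^\varepsilon\mathbb P\{\mathcal M(\mathcal D')\in E\}+\delta$ for all events $E$ and all data sets $\mathcal D,\mathcal D'$ that differ in one record.

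Algorithm 1 makes any estimator private, and it preserves accuracy whenever the estimator is stable under deletions.

> **Algorithm 1: Private release of a stable integer**
>
> **Input:** for each $T\subset[n]$ with $|T|\le m$, a value $\tilde k(T)\in\{0,\dots,H-1\}$ computed without the records in $T$.
>
> 1. For $j=0,\dots,H$, let $\ell_j$ be the smallest size of a set $T$, $|T|\le m$, such that $\tilde k(T')\ge j$ for all $T'\supseteq T$ with $|T'|\le m$. If there is no such set, put $\ell_j=m+1$.
> 2. For $j=0,\dots,H-1$, put $g_j=\max\{\ell_j,\,m+1-\ell_{j+1}\}$.
>
> **Output:** $\hat k=j$ with probability proportional to $\exp(-\varepsilon g_j/2)$.

**Lemma 1.** *Algorithm 1 is $(\varepsilon,0)$-DP. If $k_-\le\tilde k(T)\le k_+$ for all $|T|\le m$, then $k_-\le\hat k\le k_+$ with probability at least $1-1/(8n^2)$.*

## 3 Private Dimension Selection without Sparsity

### 3.1 Minimax Lower Bound with Privacy Constraints

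**Theorem 1.** *If $0\le\delta\le\varepsilon$ and $0<\lambda\le c\min\{1,\rho_0+\rho_1\}$, then every $(\varepsilon,\delta)$-DP selector satisfies*
$$\sup_{P\in\mathcal P(p,\lambda)}\mathbb P(\hat k\ne k)\ge1/3.$$
*The supremum may be restricted to model (1) with $x\sim N(0,I_p)$, equiprobable slices, all nonzero eigenvalues equal to $\lambda$, and $k\in\{0,1\}$. If $H\ge3$ and $p\ge2$, one may take $k\in\{1,2\}$ instead.*

With $H_*=\min(H,1/\lambda)$, the theorem says that for $\lambda\le c$ the necessary sample size is at least of order
$$\frac{\sqrt{pH}}{\lambda}+\frac{(pH_*+H)^{1/3}}{(\lambda\varepsilon)^{2/3}}+\sqrt{\frac{H}{\lambda\varepsilon}}+\frac1\varepsilon\sqrt{\frac{H_*}{\lambda}}.\tag{4}$$
The terms containing $H_*$ come from signals carried by as few slices as possible. The other terms come from signals spread over all slices.

### 3.2 Algorithm without Sparsity

Let $N=\lfloor n/4\rfloor$. To remove the unknown mean, form two independent samples
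$$(z_i,Y_i)=(x_i-x_{N+i},\,Y_i),\qquad (z_i',Y_i')=(x_{2N+i}-x_{3N+i},\,Y_{2N+i}),\qquad i\in[N].$$
For a deleted set $T$, let $S$ and $S'$ index the differences in the two samples that involve a record of $T$. Define $p\times H$ matrices $A$, $\hat A_T$ and $\hat A'_T$ whose $h$th columns are, respectively,
$$\sqrt H\,p_h\mu_h,\qquad \frac{\sqrt H}{N}\sum_{i\notin S,\,Y_i=h}z_i,\qquad \frac{\sqrt H}{N}\sum_{i\notin S',\,Y'_i=h}z'_i.$$
The matrix $A$ has rank $k$, and $AA^\top\succeq M/K$. We probe its rank from either side, using
$$Q_T(u)=\langle\hat A_T^\top u,\hat A_T'^\top u\rangle\quad(u\in\mathbb R^p),\qquad F_T(v)=\langle\hat A_Tv,\hat A_T'v\rangle\quad(v\in\mathbb R^H).$$

Put $\bar\rho=\rho_0+\rho_1$. Call a unit vector $v\in\mathbb R^H$ *flat* if $H\|v\|_\infty^2\le1/\bar\rho$. The reason for this restriction is that deletions within one slice can imitate a very large slice mean. True slice means are $O(\sqrt L)$, so true signals above the threshold are flat.

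> **Algorithm 2: Selection without sparsity**
>
> Set $\tau=C_0L^5\bar\rho$, where $C_0$ is a large constant. For every $|T|\le m$, define $\tilde k_0(T)$ by the first applicable rule.
>
> 1. If $\tau>1$, it is $0$.
> 2. If $H>p$, it is the largest dimension of a subspace of $\mathbb R^p$ whose unit vectors all satisfy $Q_T(u)\ge\tau$.
> 3. If $H\le p$, it is the largest dimension of a subspace of $\mathbb R^H$ whose unit vectors are all flat and satisfy $F_T(v)\ge\tau$.
>
> **Output:** the result of Algorithm 1 applied to $\min\{\tilde k_0(T),H-1\}$.

### 3.3 Privacy Guarantee and Upper Bound

**Theorem 2.** *Algorithm 2 is $(\varepsilon,0)$-DP on all data sets. Under Assumption A, with probability at least $0.9$,*
$$k\big(CL^5(\rho_0+\rho_1)\big)\le\hat k\le k.$$
*In particular, on this event $\hat k=k$ for every distribution in $\mathcal P(p,\lambda)$ with $\lambda\ge CL^5(\rho_0+\rho_1)$.*

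Thus (4) is also sufficient, up to logarithms. For bounded $H$ it reads
$$\frac{\sqrt p}{\lambda}+\frac{p^{1/3}}{(\lambda\varepsilon)^{2/3}}+\frac1{\varepsilon\sqrt\lambda},$$
compared with $p/\lambda^2+p^{3/2}/(\lambda\varepsilon)$ from (2).

## 4 Private Dimension Selection with Sparsity

### 4.1 Minimax Lower Bound with Privacy Constraints

**Theorem 3.** *If $0\le\delta\le\varepsilon$ and*
$$0<\lambda\le c\min\big\{1,\ \rho_0+L^{-1}\min(\rho_1,\rho_2(s))\big\},$$
*then every $(\varepsilon,\delta)$-DP selector satisfies $\sup_{P\in\mathcal P(s,\lambda)}\mathbb P(\hat k\ne k)\ge1/3$. The factor $L^{-1}$ may be dropped when $s\le p^{1/4}$. The restrictions in Theorem 1 may again be imposed, with $s\ge2$ in the case $k\in\{1,2\}$.*

### 4.2 Algorithm with Sparsity

When $\Sigma$ is not diagonal, the slice means may be dense even though $B$ is sparse. However, the principal submatrix of $M$ on the support of $B$ still has $k$ large eigenvalues, and no principal submatrix has rank above $k$.

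> **Algorithm 3: Selection with unknown sparsity**
>
> 1. For $s=1,\dots,p$, put $\tau_s=C_0L^5\{\rho_0+\rho_2(s)\}$.
> 2. If $\tau_s>1$, put $\tilde k_s(T)=0$. Otherwise let $\tilde k_s(T)$ be the largest dimension of a subspace that is supported on some $s$ coordinates and whose unit vectors all satisfy $Q_T(u)\ge\tau_s$.
> 3. Take $\tilde k_0(T)$ from Algorithm 2.
>
> **Output:** the result of Algorithm 1 applied to $\min\{\max_{0\le s\le p}\tilde k_s(T),H-1\}$.

### 4.3 Privacy Guarantee and Upper Bound

**Theorem 4.** *Algorithm 3 is $(\varepsilon,0)$-DP on all data sets. If Assumption A holds and $B$ has at most $s$ nonzero rows, then with probability at least $0.9$,*
$$k\Big(CL^5\big[\rho_0+\min\{\rho_1,\rho_2(s)\}\big]\Big)\le\hat k\le k.$$

The algorithm uses neither $s$ nor $\lambda$. The gap between Theorems 3 and 4 contains no power of $\log p$, so the bounds remain informative for exponentially large $p$.

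## 5 Exact Threshold with Many Slices

Fix $k_0\ge1$. Let $\mathcal G(\lambda)$ consist of the models (1) with $x\sim N(0,I_p)$, equiprobable slices, $k\le k_0$ indices, and $\lambda_k\ge\lambda$ if $k\ge1$. A selector is *consistent* if its worst-case error probability over the class tends to zero.

**Theorem 5.** *Let $p\to\infty$, $H/p\to\gamma\in(0,\infty)$, $n/(p\log p)\to\infty$ and $\log n=O(\log p)$. Put $\lambda_c=\sqrt{pH}/n$ and fix $\eta\in(0,1)$.*

1. *If $\varepsilon\max(p,\sqrt n)/L^3\to\infty$, some $(\varepsilon,0)$-DP selector is consistent over $\mathcal G((1+\eta)\lambda_c)$.*
2. *No selector, private or not, is consistent over $\mathcal G((1-\eta)\lambda_c)$.*
3. *If $\varepsilon\max(p,\sqrt n)\to0$ and $\delta\le\varepsilon$, no $(\varepsilon,\delta)$-DP selector is consistent over $\mathcal G(C'\lambda_c)$, for any fixed $C'>0$.*

The value $\lambda_c$ is the familiar spectral transition for low-rank perturbations (Benaych-Georges and Nadakuditi, 2011). Part 2 uses the second-moment method for spiked models, as in Perry et al. (2018). Parts 1 and 3 locate the privacy level at which this transition stops being attainable.

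That level depends on the signal being concentrated in an eigenvalue. Li's chi-square test measures the signal by a sum of eigenvalues, and for that notion of signal the answer differs.

**Proposition 1.** *Let $H\le n$, and consider testing $M=0$ against $\operatorname{tr}(\Sigma^{-1}M)\ge\lambda$ under Assumption A. Without privacy, both errors can be made at most $0.1$ if $\lambda\ge CL\sqrt{pH}/n$. If $\delta\le\varepsilon$ and $\lambda\le c\min\{1,\sqrt{pH}/(n^{3/2}\varepsilon)\}$, every $(\varepsilon,\delta)$-DP test has worst-case error at least $1/3$.*

For example, take $H=p$, let $n$ exceed $p$ by a large power of $\log p$, and ignore logarithms. The two notions of signal then have the same non-private threshold. Attaining it privately requires $\varepsilon\gtrsim n^{-1/2}$ for the trace, but only $\varepsilon\gtrsim n^{-1}$ for the eigenvalue.

## 6 Conclusion and Discussion

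We have determined the minimax threshold for privately selecting the structural dimension, up to logarithmic factors. It lies polynomially below the existing guarantee. It can also lie far below the level $\lambda\asymp p/n$ that is needed to estimate a dense subspace even without privacy (Lin et al., 2021).

Three limitations remain. We have not optimized the powers of $L$. Our selectors enumerate deleted sets, and we make no claim about which parts of (3) are attainable in polynomial time. Finally, we assume balanced slices, and very unequal categories may lead to further regimes.

## Appendix A: Proof of the Minimax Lower Bounds

### A.1 The Hard Models

We may assume $\lambda\le1/4$. Under $P_0$, let $x\sim N(0,I_p)$ and let $Y$ be independent of $x$ and uniform on $[H]$. Then $k=0$.

Put $G=\lfloor H/2\rfloor$, and pair the slices as $(2j-1,2j)$ for $j\le G$. For $a\in\{-1,0,1\}^G$, set $w_{2j-1}=a_j$ and $w_{2j}=-a_j$, with $w_H=0$ if $H$ is odd. For a unit vector $u$, define $P_{a,u}$ by $x\sim N(0,I_p)$ and
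$$\mathbb P(Y=h\mid x)=\frac{1+\theta w_h\operatorname{sgn}(u^\top x)}{H},\qquad q=\frac{2|\operatorname{supp}a|}{H},\qquad \theta^2=\frac{\pi\lambda}{2q}.$$
Then $p_h=1/H$, $\mu_h=\sqrt{2/\pi}\,\theta w_hu$ and $M=\lambda uu^\top$. We use two choices of $a$, both of which give $\theta\le1$.

- *Spread:* $a$ is uniform on $\{-1,1\}^G$. Here $q\ge2/3$ and $\theta^2\le3\lambda$.
- *Concentrated:* $a$ is the indicator of the first $\lceil\pi\lambda H/4\rceil$ pairs. Here $\pi\lambda/2\le q\le4\max(\lambda,1/H)$.

Let $\bar P$ be a mixture of the laws $P_{a,u}^n$. It suffices to show that $\mathbb P(\hat k=0)$ differs by at most $1/3$ between $P_0^n$ and $\bar P$. When this holds for every private selector, we call $\lambda$ *hard*. A small $\chi^2(\bar P\|P_0^n)$ is sufficient.

There is a second sufficient condition. Privacy implies that changing one record changes the probability of any event by at most $1-e^{-\varepsilon}+\delta\le2\varepsilon$. Hence, under any coupling of $P_0^n$ and $\bar P$, the difference is at most
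$$\mathbb E\min\{1,2\varepsilon\,d_{\rm Ham}\},\tag{5}$$
where $d_{\rm Ham}$ counts the records that differ.

When $u$ is random, it is uniform over vectors with exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$. For an independent copy $u'$, let $r=u^\top u'$ and let $X$ be the size of the common support. The variable $r$ is symmetric and sub-Gaussian with proxy $1/s$, and $|r|\le X/s$. Comparison with sampling with replacement (Hoeffding, 1963) gives
$$\mathbb Ee^{yX}\le\exp\{s^2(e^y-1)/p\}\quad(y\ge0),\qquad \mathbb Ee^{yr}=\mathbb E\cosh(y/s)^X\le e^{y^2/p}\quad(|y|\le s).\tag{6}$$
Moreover, $\mathbb E\{\operatorname{sgn}(u^\top x)\operatorname{sgn}(u'^\top x)\mid u,u'\}=g(r)$, where $g(r)=(2/\pi)\arcsin r$ is odd and $|g(r)|\le|r|$.

We also use the standard bound $\mathbb Ee^{yZ^2}\le(1-2yv)^{-1/2}$, valid for a scalar $Z$ with proxy $v$ and $0\le2yv<1$.

### A.2 Proof of Theorems 1 and 3

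**Step 1: The non-private terms.** Take $a$ spread and $u$ random. Let $a'$ be an independent copy of $a$, and put $\bar a=a^\top a'/G$ and $t=\pi n\lambda/2$. The variable $\bar a$ is symmetric with proxy $1/G$. Hence
$$1+\chi^2=\mathbb E\{1+(t/n)\bar ag(r)\}^n\le\mathbb E\cosh\{t\bar ag(r)\}\le\mathbb Ee^{t\bar ar}.$$
Integrating over $\bar a$ first bounds this by $\mathbb Ee^{t^2r^2/(2G)}\le\{1-t^2/(sG)\}^{-1/2}$ when $t^2<sG$. If $t\le s$ and $2t^2<pG$, integrating over $r$ first and using (6) gives the bound $\{1-2t^2/(pG)\}^{-1/2}$. Therefore $\lambda$ is hard if
$$\lambda\le c\sqrt{sH}/n\qquad\text{or}\qquad\lambda\le c\min(s,\sqrt{pH})/n.\tag{7}$$

Now suppose $p\ge\max(2,s^4)$. The same expectation is at most $\mathbb Ee^{yX}$, where $y=\min\{t/s,\,t^2/(2Gs)\}$. If $\lambda\le c\rho_2(s)$, then $y\le c'\log p$ for a small constant $c'$. By (6),
$$1+\chi^2\le\exp\{p^{-1/2}(p^{c'}-1)\}\le e^{2c'}.$$
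So in this case every $\lambda\le c\rho_2(s)$ is hard.

**Step 2: The last term of $\rho_0$.** Take $a$ concentrated and let $u$ be a coordinate vector. The total variation distance between $P_{a,u}$ and $P_0$ is $\theta q/2$. Coupling the records separately gives
$$\mathbb Ed_{\rm Ham}\le Cn\max\{\lambda,\sqrt{\lambda/H}\}.$$
By (5), every $\lambda\le c\min\{H/(n\varepsilon)^2,1/(n\varepsilon)\}$ is hard.

**Step 3: The first two terms of $\rho_0$.** Take $a$ spread and let $u$ be a coordinate vector. Condition on the pair, or unpaired slice, containing each label. This assignment has the same law under both hypotheses and is independent of $a$. Given the assignment, different pairs are independent, and the unpaired slice has its null law.

For a pair containing $n_j$ records,
$$1+\chi^2=\sum_{l\ge0}\binom{n_j}{2l}\theta^{4l}\le\exp\Big\{\binom{n_j}{2}\theta^4\Big\}.$$
Since $\mathrm{KL}\le\log(1+\chi^2)$, Lemma D.1 couples a nonempty pair with expected distance at most $\theta^2n_j\sqrt{n_j-1}/2$. Let $Z\sim\operatorname{Bin}(n-1,2/H)$. Summing over pairs, and using that $Z$ is integer-valued,
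$$\mathbb Ed_{\rm Ham}\le\tfrac12\theta^2n\,\mathbb E\sqrt Z\le Cn\lambda\min\{n/H,\sqrt{n/H}\}.$$
So every $\lambda\le c\max\{H/(n^2\varepsilon),\sqrt H/(n^{3/2}\varepsilon)\}$ is hard.

**Step 4: The private term of $\rho_1$.** Take $a$ concentrated and $u$ random. Condition on which records have $w_Y\ne0$. This set has the same law under both hypotheses and is independent of $u$. Records outside it have their null law.

Its size $n_*$ is at most $10nq$ with probability at least $0.9$. On that event, $n_*\theta^2\le5\pi n\lambda\le s$, provided $\lambda\le cs/n$. For the records in the set, (6) then gives
$$\mathrm{KL}\le\log\mathbb E\{1+\theta^2g(r)\}^{n_*}\le\log\mathbb Ee^{n_*\theta^2r}\le C(n\lambda)^2/p.$$
By Lemma D.1, there is a coupling for which (5) is at most
$$0.1+C\varepsilon n^{3/2}\lambda\sqrt{\max(\lambda,1/H)/p}.$$
Hence $\lambda$ is hard if
$$\lambda\le c\min\Big\{\frac sn,\ \frac{\sqrt{pH}}{n^{3/2}\varepsilon},\ \frac{p^{1/3}}{n\varepsilon^{2/3}}\Big\}.\tag{8}$$

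**Step 5: Combining the bounds.** Steps 2 and 3, together with (7) and (8), show that $\lambda$ is hard whenever
$$\lambda\le c\min\Big[1,\ \rho_0+\min\big\{\rho_1,(s+\sqrt{sH})/n\big\}\Big].\tag{9}$$
By the weighted AM–GM inequality, the private term of $\rho_1$ is at most $p/n+\min\{H/(n\varepsilon)^2,1/(n\varepsilon)\}$. Thus $\rho_1\le\rho_0+(p+\sqrt{pH})/n$, and (9) with $s=p$ proves Theorem 1.

For Theorem 3, the case $p=1$ is Theorem 1. The case $p\ge\max(2,s^4)$ follows from Steps 1–3, with no loss of a logarithm. Suppose $p<s^4$. If $s\le n^2$, then $d_s\le CsL$, and (9) suffices. If $s>n^2$, the right side of (9) equals $c$.

**Step 6: One direction against two.** For $H\ge3$, choose $b\in[-1,1]^H$ that is constant on pairs and satisfies $\sum_hb_h=0$ and $\sum_hb_h^2\ge H/2$. For $H=3$, take $(1/2,1/2,-1)$. For $H\ge4$, give each of the values $1$ and $-1$ to $\lfloor H/4\rfloor$ pairs, and put zero elsewhere.

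Use the preceding models with $(p-1,s-1)$ in place of $(p,s)$. Append to each record a coordinate $x_p$ drawn, given the record, from the density $\varphi(y)\{1+\theta_0b_Y\operatorname{sgn}y\}$, where $\varphi$ is the standard normal density.

Since $\sum_hb_h=\sum_hb_hw_h=0$, the enlarged covariate is standard normal. The kernel matrix gains one orthogonal direction, and a suitable $\theta_0\le1$ makes its eigenvalue $\lambda$. Randomizing records independently before running a selector preserves privacy. The lower bounds therefore transfer to $k\in\{1,2\}$, with a change of constants. ∎

### A.3 Proof of Proposition 1

Set every $a_j=1$, and give each pair its own independent direction $u_j$, uniform on $\{\pm p^{-1/2}\}^p$. Then $\operatorname{tr}M=\lambda$. Condition as in Step 3. For pair $j$, we have $\mathrm{KL}\le n_j^2\theta^4/(2p)$. Lemma D.1 and $H\le n$ give
$$\mathbb Ed_{\rm Ham}\le\frac{\theta^2}{2\sqrt p}\,\mathbb E\sum_jn_j^{3/2}\le\frac{\theta^2n\sqrt{1+2n/H}}{2\sqrt p}\le\frac{Cn^{3/2}\lambda}{\sqrt{pH}}.$$
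The lower bound follows from (5).

For the upper bound, use the statistic $\operatorname{tr}(\hat A_\emptyset^\top\hat A'_\emptyset)$. Its mean $\|A\|_F^2$ is zero under the null and at least $\lambda/K^2$ under the alternative. By Lemma D.2, the vectorized $\hat A_\emptyset$ has covariance at most $(CL/n)I_{pH}$. The statistic therefore has variance at most $C(L^2pH/n^2+L\|A\|_F^2/n)$. Chebyshev's inequality completes the proof. ∎

## Appendix B: Proof of the Upper Bounds

### B.1 Proof of Lemma 1

Suppose two data sets differ in record $i$. If $T$ qualifies in the definition of $\ell_j$ for one of them and $|T|<m$, then $T\cup\{i\}$ qualifies for the other. Since always $\ell_j\le m+1$, each $\ell_j$ has sensitivity at most one. So does each $g_j$, and the exponential mechanism (McSherry and Talwar, 2007) is $(\varepsilon,0)$-DP.

We have $\ell_0=0$ and $\ell_H=m+1$. The largest $j$ with $\ell_j\le(m+1)/2$ therefore has $g_j\le(m+1)/2$. If $j>k_+$, then $\ell_j=m+1$, and if $j<k_-$, then $\ell_{j+1}=0$. In both cases $g_j=m+1$. These outputs have total probability at most $He^{-\varepsilon(m+1)/4}\le He^{-2L}\le1/(8n^2)$. ∎

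### B.2 The Slice Counts

Let $n_h$ and $n_h'$ be the counts of slice $h$ in the two samples of Section 3.2. Put $e_i=z_i-\mu_{Y_i}$ and $e_i'=z_i'-\mu_{Y_i'}$. By Lemma D.2, there is $\sigma^2=CL$ such that $\|\mu_h\|\le\sigma$ and such that, given the labels of the two samples, these errors are independent and sub-Gaussian with proxy $\sigma^2$. Define
$$W=\frac H{N^2}\sum_hn_hn_h'\mu_h\mu_h^\top,\qquad \nu=C(N/H+L).$$

**Lemma B.1.** *With probability at least $0.99$, the following hold, also with the two samples exchanged.*

1. *$|n_h-Np_h|\le C(\sqrt{NL/H}+L)$ and $n_h\le\nu$ for all $h$.*
2. *$n_h'\le CLn_h$ whenever $n_h\ge1$.*
3. *$\sum_hn_hn_h'\le CN^2/H$.*
4. *$W\succeq M/(4K)-(CL^2\sqrt H/n)I_p$.*

*Proof.* Part 1 is Bernstein's inequality with a union bound. Part 3 is Markov's inequality.

Let $C_1$ be a large constant. If $N\ge C_1HL$, part 1 places both counts in $[Np_h/2,2Np_h]$, which gives parts 2 and 4.

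If $N<C_1HL$, then $\nu\le CL$, which gives part 2. The matrix $W$ is a two-sample U-statistic with kernel $H\mathbf 1\{Y=Y'\}\mu_Y\mu_Y^\top$ and mean $AA^\top\succeq M/K$. The kernel has mean squared Frobenius norm at most $KH\sigma^4$. Its conditional expectation given either label has norm at most $K\sigma^2$. Thus
$$\mathbb E\|W-AA^\top\|_F^2\le\sigma^4(KH/N^2+2K^2/N)\le CL^3H/N^2,$$
and Markov's inequality gives part 4. ∎

A set has *complexity* at most $t$ if it is a union of at most $e^t$ linear subspaces, each of dimension at most $t$. The $s$-sparse vectors in $\mathbb R^p$ have complexity at most $d_s$. The $m$-sparse vectors in $\mathbb R^N$ have complexity at most $\bar m$. Linear maps do not increase complexity.

We apply Lemma D.3 to the errors conditionally on the labels, and to the $z_i$ unconditionally.

### B.3 Stability on the Covariate Side

**Lemma B.2.** *With probability at least $0.98$, the following hold for all $s$ with $\rho_2(s)\le1$, all $s$-sparse unit vectors $u$ and all $|T|\le m$. With $\Delta_s=CL^5\{\rho_0+\rho_2(s)\}$,*
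$$Q_T(u)\ge u^\top Mu/(8K)-\Delta_s,\qquad\text{and}\qquad Q_T(u)\le\Delta_s\ \text{ if }Mu=0.$$

*Proof.* Work on the event of Lemma B.1 and write $d=d_s$. Each further estimate below fails with probability at most $e^{-10d}$. Since $d_s\ge s$, a union bound covers all $s$. Put
$$\alpha_h=u^\top\mu_h,\qquad E_h=\sum_{Y_i=h}u^\top e_i,\qquad X_h=n_h\alpha_h+E_h,\qquad X_h^S=\sum_{i\in S,\,Y_i=h}u^\top z_i,$$
and use primes for the second sample. Then
$$Q_T(u)=\frac H{N^2}\sum_h(X_h-X_h^S)(X_h'-X_h'^{S'}).$$
We compare this with $w=u^\top Wu$. Set
$$\nu_*=\min(\nu,\bar m),\qquad \omega=\frac{\nu H}{N^2},\qquad \omega_*=\frac{\nu_*H}{N^2},\qquad \Gamma=d\omega+\bar m\omega_*+\frac{\bar m\sqrt{\omega H}}{N}.$$

**Step 1: No deletions.** Given the labels, the products $E_hE_h'$ are independent and centered, with sub-exponential norms at most $C\sigma^2\sqrt{n_hn_h'}$. Their sum is a quadratic form in $u$. Apply Bernstein's inequality on a $1/4$-net of each $s$-coordinate sphere, using at most $e^{4d}$ points in total. Uniformly in $u$,
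$$\frac H{N^2}\Big|\sum_hE_hE_h'\Big|\le\frac{C\sigma^2H}{N^2}\Big\{\Big(d\sum_hn_hn_h'\Big)^{1/2}+d\nu\Big\}\le C\sigma^2\Big(\frac{\sqrt{dH}}n+d\omega\Big).$$

Next consider the matrix whose $h$th column is $\sqrt{n_h/n_h'}\sum_{Y_i'=h}e_i'$, taken as zero if $n_h'=0$. Its columns are independent with proxy $\sigma^2\nu$. As $u$ varies, the vectors $(\sqrt{n_hn_h'}\,\alpha_h)_h$ lie in a set of complexity at most $d$. Lemma D.3 gives
$$\frac H{N^2}\Big|\sum_hn_h\alpha_hE_h'\Big|\le C\sigma\sqrt{w\,d\omega}.$$
The other linear term satisfies the same bound. Hence
$$|Q_\emptyset(u)-w|\le w/4+CL(\sqrt{dH}/n+\Gamma).\tag{10}$$

**Step 2: The effect of deletions.** Lemma D.3 gives, uniformly in $u$, $|S|\le m$ and $I\subset[H]$,
$$\sum_{i\in S}(u^\top z_i)^2\le C(d+\bar m),\qquad \sum_{h\in I}E_h'^2\le C\sigma^2\nu(d+|I|L).\tag{11}$$
For the second bound, we apply the lemma with $t=d+|I|L$ and sum the failure probabilities over $|I|\ge1$. Taking $I=\{h:E_h'^2>C\sigma^2\nu L\}$ shows that
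$$\sum_h(E_h'^2-C\sigma^2\nu L)_+\le C\sigma^2\nu d.$$

Let $r_h$ count the indices of $S$ in slice $h$. Then $\sum_hr_h\le m$ and $r_h\le\nu_*$. Lemma B.1 also gives $r_hn_h'\le C\nu_*n_h$. Therefore
$$\sum_hr_hE_h'^2\le C\sigma^2\nu(\bar m+\nu_*d),\qquad \sum_hr_hn_h'^2\alpha_h^2\le C\nu_*N^2w/H.$$
Since $\sum_hX_h^SX_h'=\sum_{i\in S}(u^\top z_i)X'_{Y_i}$, the Cauchy–Schwarz inequality and (11) yield
$$\frac H{N^2}\Big|\sum_hX_h^SX_h'\Big|\le C\sqrt{(d+\bar m)\omega_*w}+C\sigma\sqrt{(d+\bar m)\,\omega\,(\bar mH/N^2+d\omega_*)}.$$
Because $H/N^2\le\omega_*\le\omega$, the right side is at most $C\sqrt{\Gamma w}+C\sigma\Gamma$. The same holds with the samples exchanged.

Finally, (11) gives $\sum_h(X_h^S)^2\le C\nu_*(d+\bar m)$, and likewise for $S'$. So the term containing both deleted sets is at most $C(d+\bar m)\omega_*\le C\Gamma$. Together with (10),
$$|Q_T(u)-w|\le w/2+CL(\sqrt{dH}/n+\Gamma).\tag{12}$$

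**Step 3: The size of the error.** We have
$$\bar m\le CL^2/\varepsilon,\qquad \omega\le C(1/n+HL/n^2),\qquad \omega_*\le\min(\omega,C\bar mH/n^2).$$
Using $\rho_2(s)\le1$, these imply
$$d\omega\le CL\rho_2(s),\qquad \bar m\omega_*\le CL^4\rho_0,\qquad \bar m\sqrt{\omega H}/N\le CL^3\rho_0.$$
The lower bound on $Q_T$ follows from (12) and part 4 of Lemma B.1. If $Mu=0$, then every $\alpha_h$ vanishes and $w=0$, which gives the upper bound. ∎

### B.4 Stability on the Slice Side

**Lemma B.3.** *Suppose $H\le p$ and $n\ge HL$. With probability at least $0.98$, the following hold for all flat unit vectors $v$ and all $|T|\le m$. With $\Delta=CL^5\bar\rho$,*
$$F_T(v)\ge\|Av\|^2/2-\Delta,\qquad\text{and}\qquad F_T(v)\le\Delta\ \text{ if }Av=0.$$

*Proof.* Put $R^2=\min(H,1/\bar\rho)$. We first check that
$$\frac{R^2}{n^2\varepsilon^2}\le\bar\rho,\qquad \frac{R\sqrt p}{n^{3/2}\varepsilon}\le\bar\rho.\tag{13}$$
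For the first inequality, the definition of $\rho_0$ gives either $H/(n\varepsilon)^2\le\bar\rho$ or $1/(n\varepsilon)\le\bar\rho$. For the second, the definition of $\rho_1$ gives either $\sqrt{pH}/(n^{3/2}\varepsilon)\le\bar\rho$ or $\sqrt p/(n^{3/2}\varepsilon)\le\bar\rho^{3/2}$. In each pair, use $R^2\le H$ in the first case and $R^2\le1/\bar\rho$ in the second.

Work on the event of Lemma B.1. Let $\phi_i=\sqrt H\,v_{Y_i}$, so that $\hat A_Tv=N^{-1}\sum_{i\notin S}\phi_iz_i$. The vector $\phi$ lies in a subspace of dimension at most $H$ that is determined by the labels. Writing $\phi_S$ for its restriction to $S$,
$$\|\phi\|^2\le Cn,\qquad \|\phi_S\|^2\le b^2:=\min(Cn,R^2m).$$
Let $\Pi$ be the projection onto the span of the $\mu_h$, which has dimension less than $H$.

**Step 1: The range of $\Pi$.** We have
$$\Pi\hat A_Tv-Av=\frac{\sqrt H}N\sum_h(n_h-Np_h)v_h\mu_h+\frac1N\sum_i\phi_i\Pi e_i-\frac1N\sum_{i\in S}\phi_i\Pi z_i.$$
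By Lemma B.1, the first term has norm at most $C\sigma\sqrt{LH/n}$. By Lemma D.3, the other two have norms at most $C\sigma\sqrt{H/n}$ and $Cb\sqrt{H+\bar m}/n$. Using $H\le p$ and (13),
$$\|\Pi\hat A_Tv-Av\|^2\le C(L^2H/n+R^2\bar m^2/n^2)\le CL^4\bar\rho.$$
The same bound holds for the second sample. It follows that
$$\big|\langle\Pi\hat A_Tv,\Pi\hat A_T'v\rangle-\|Av\|^2\big|\le\|Av\|^2/2+CL^4\bar\rho.\tag{14}$$

**Step 2: The orthogonal complement.** Let $Z$ and $Z'$ have columns $(I-\Pi)e_i$ and $(I-\Pi)e_i'$. The remaining part of $F_T(v)$ is
$$N^{-2}(\phi-\phi_S)^\top Z^\top Z'(\phi'-\phi'_{S'}).\tag{15}$$

Suppose $y$ and $y'$ range over sets of complexities at most $t$ and $t'$. Lemma D.3 first gives $\|Z'y'\|\le C\sigma\sqrt{p+t'}\,\|y'\|$. Given $Z'$, the vectors $Z'y'$ lie in a set of complexity at most $t'$. A second application therefore gives
$$|y^\top Z^\top Z'y'|\le C\sigma^2\sqrt{(p+t')(t+t')}\,\|y\|\,\|y'\|.$$
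The roles of the two samples may also be exchanged.

Expand (15) into four terms. For each mixed term, assign $t'=H$ to the undeleted vector and $t=\bar m$ to the deleted one. The absolute value of (15) is then at most
$$\frac{C\sigma^2}{n^2}\Big\{n\sqrt{pH}+b\sqrt n\sqrt{p(H+\bar m)}+b^2\sqrt{(p+\bar m)\bar m}\Big\}\le C\sigma^2\Big\{\frac{\sqrt{pH}}n+\frac{R\bar m\sqrt p}{n^{3/2}}+\frac{R^2\bar m^2}{n^2}\Big\}.$$
By (13), this is at most $CL^5\bar\rho$. Adding (14) proves the lemma. ∎

### B.5 Proof of Theorems 2 and 4

Privacy follows from Lemma 1. For accuracy, work on the event of Lemma B.2 and, when rule 3 of Algorithm 2 is used, on the event of Lemma B.3. The latter lemma applies because $H\le p$ and $\tau\le1$ imply $n\ge HL$.

When rule 2 is used, we have $\rho_2(p)\le2\rho_1\le1$, so Lemma B.2 applies with $s=p$. Choose $C_0$ so that each threshold is at least twice the corresponding $\Delta_s$ or $\Delta$.

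*No overestimation.* A subspace of $\mathbb R^p$ of dimension above $k$ contains a unit vector with $Mu=0$. A subspace of $\mathbb R^H$ of dimension above $k$ contains a unit vector with $Av=0$. By the two lemmas, neither kind of subspace can qualify. Hence $\tilde k_s(T)\le k$ for all $0\le s\le p$ and $|T|\le m$.

*No missed directions.* Fix one of the rules, and let $\lambda$ be a sufficiently large constant multiple of its threshold. If the threshold exceeds one, then $k(\lambda)=0$ and there is nothing to prove. Otherwise put $j=k(\lambda)$.

Every unit vector $u$ in the span of the first $j$ generalized eigenvectors satisfies $u^\top Mu\ge\lambda u^\top\Sigma u\ge\lambda/K$. This span is supported on the nonzero rows of $B$. By Lemma B.2, it qualifies for any rule based on $Q_T$ that allows at least that many coordinates.

For the rule based on $F_T$, note that the $j$th singular value of $A$ is at least $\sqrt\lambda/K$. A unit vector $v$ in the span of the first $j$ right singular vectors thus satisfies $\|Av\|^2\ge\lambda/K^2$. It can also be written as $v=A^\top u$ with $\|u\|\le K/\sqrt\lambda$. Consequently,
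$$Hv_h^2=(Hp_h)^2(\mu_h^\top u)^2\le CL/\lambda\le1/\bar\rho.$$
So $v$ is flat, and the span qualifies by Lemma B.3.

In either case the rule returns at least $j$ for every $|T|\le m$. Lemma 1 now proves Theorem 2. Theorem 4 follows by using whichever of $\tilde k_0$ and $\tilde k_s$ has the smaller threshold. The total failure probability is below $0.1$. ∎

## Appendix C: Proof of Theorem 5

**Part 1.** Put $\vartheta=\gamma+(1+\eta/2)\sqrt\gamma$, and let $b<b'$ be as in Lemma D.4. In this appendix, $\hat A_T$ has $h$th column $\sqrt H\,n^{-1}\sum_{i\notin T,\,Y_i=h}x_i$, and $R^2=\min(H,L^2n/p)$.

Let $\tilde k(T)$ be the largest dimension, capped at $H-1$, of a subspace whose unit vectors all satisfy
$$H\|v\|_\infty^2\le R^2,\qquad \|\hat A_Tv\|^2\ge\frac pn\cdot\frac{b+b'}2.\tag{16}$$
Apply Algorithm 1. By Lemma 1, it suffices to show that $\tilde k(T)=k$ for all $|T|\le m$ with probability tending to one. We argue along an arbitrary sequence of models with fixed $k$.

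*Deletions are negligible.* By Lemma D.3, with probability tending to one, all unit $v$ satisfying the first condition of (16) obey
$$\frac np\|(\hat A_\emptyset-\hat A_T)v\|^2\le\frac{CR^2m(p+\bar m)}{np}=o(1).\tag{17}$$
If $p\ge\sqrt n$, the last step uses $m=o(p/L^2)$ and $R^2\le L^2n/p$. If $p<\sqrt n$, it uses $m=o(\sqrt n/L^2)$ and $R^2\le H$.

*No overestimation.* Choose $B$ with orthonormal columns, and put $\zeta_i=B^\top x_i$ and $\tilde A=B^\top\hat A_\emptyset$. The other coordinates of the $x_i$ are standard normal and independent of the $(\zeta_i,Y_i)$. Thus
$$\hat A_\emptyset^\top\hat A_\emptyset=\tilde A^\top\tilde A+n^{-1}DZ^\top ZD,\qquad D=\operatorname{diag}(Hn_h/n)^{1/2}.\tag{18}$$
Here $n_h$ is the slice count in the full sample, and $Z$ is a $(p-k)\times H$ standard normal matrix independent of $\tilde A$ and $D$. Since $n/(H\log H)\to\infty$, we have $\|D-I\|=o_P(1)$.

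Any subspace of dimension above $k$ contains a unit vector with $\tilde Av=0$. For this vector, $\|\hat A_\emptyset v\|^2\le(p/n)(b+o_P(1))$. By (17), the subspace does not qualify. This finishes the case $k=0$.

*The size of the signal.* Write
$$\tilde A\tilde A^\top=\frac H{n^2}\sum_i\zeta_i\zeta_i^\top+U,\qquad U=\frac H{n^2}\sum_{i\ne i'}\mathbf 1\{Y_i=Y_{i'}\}\zeta_i\zeta_{i'}^\top.$$
The first term is $(H/n)(I_k+o_P(1))$, and $\mathbb EU=(1-1/n)\operatorname{diag}(\lambda_1,\dots,\lambda_k)$.

By Lemma D.2, the kernel of the entry $U_{jl}$ has second moment at most $CHL^2$. Its first-order projections have second moments at most $CL(\lambda_j+\lambda_l)$. Hence
$$\frac{\operatorname{Var}U_{jl}}{\lambda_j\lambda_l}\le C\Big\{\frac{HL^2}{(n\lambda_c)^2}+\frac{L}{n\lambda_c}\Big\}\to0.$$
It follows that $\tilde A\tilde A^\top\succeq(1-o_P(1))\{H/n+(1+\eta)\lambda_c\}I_k$. Let $V_1$ be the row space of $\tilde A$, and let $P_{V_1}$ be the projection onto it. With probability tending to one, $\dim V_1=k$ and $\tilde A^\top\tilde A\succeq(p/n)\vartheta P_{V_1}$.

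Let $V$ be the leading $k$-dimensional eigenspace of $Z^\top Z/p+\vartheta P_{V_1}$. By (18) and Lemma D.4, its unit vectors satisfy $\|\hat A_\emptyset v\|^2\ge(p/n)(b'-o_P(1))$.

*The first condition of (16).* With probability tending to one, $\max_i\|\zeta_i\|^2\le CL$, and so every column of $\tilde A$ has squared norm at most $CL/H$. Since its smallest nonzero singular value is at least $c\sqrt{p/n}$, unit vectors in $V_1$ satisfy $H\|v\|_\infty^2\le CLn/p$.

Let $V_2$ be the projection of $V$ onto $V_1^\perp$. Given $V_1$, the law of $V_2$ is invariant under rotations of $V_1^\perp$, and $\dim V_2\le k_0$. Concentration on the sphere and a union bound over coordinates give $H\|v\|_\infty^2\le CL$ for all unit $v\in V_2$, with probability tending to one.

Since $V\subset V_1\oplus V_2$, its unit vectors eventually satisfy $H\|v\|_\infty^2\le R^2$. By (17), $V$ qualifies for every $|T|\le m$.

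**Part 2.** Put $\lambda=(1-\eta)\lambda_c$ and let $\xi\sim N(0,1)$. Let $\psi$ be the identity function clipped at a fixed level, chosen so large that $\mathbb E\psi(\xi)^2\le(1+\eta)\psi_1^2$, where $\psi_1=\mathbb E\xi\psi(\xi)$.

Draw $u$ uniformly from $\{\pm p^{-1/2}\}^p$. Draw $a$ uniformly from $\{a\in\mathbb R^H:\sum_ha_h=0,\ \|a\|^2=H\}$, conditioned on $\|a\|_\infty^2\le C\log H$. The conditioning event has probability tending to one. Set
$$\mathbb P(Y=h\mid x)=\{1+\sqrt\lambda\,a_h\psi(u^\top x)/\psi_1\}/H.$$
This is eventually a valid model, since $\lambda\log H\to0$. It has equiprobable slices and $M=\lambda uu^\top$.

Because $\psi$ is odd, its Hermite expansion gives $|\mathbb E\psi(u^\top x)\psi(u'^\top x)|\le|r|\,\mathbb E\psi(\xi)^2$ for fixed $u,u'$ with $r=u^\top u'$. Before conditioning, $\bar a=a^\top a'/H$ is symmetric with proxy $1/(H-1)$. Put $t=(1+\eta)n\lambda=(1-\eta^2)\sqrt{pH}$. As in Step 1 of Appendix A.2,
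$$1+\chi^2\le(1+o(1))\,\mathbb Ee^{t\bar ar}\le(1+o(1))\Big\{1-\frac{t^2}{p(H-1)}\Big\}^{-1/2}=O(1).$$
By Cauchy–Schwarz, if $\mathbb P(\hat k\ne0)\to0$ under $P_0^n$, the same is true under the mixture. This rules out consistency.

**Part 3.** The hypotheses give $\min(1,\rho_0)/\lambda_c\to\infty$. The claim follows from Theorem 1. ∎

## Appendix D: Technical Lemmas

**Lemma D.1 (Marton, 1986).** *Let $P$ be a product law for $l$ records in a Polish space, and let $Q$ be any law for $l$ records. There is a coupling of $P$ and $Q$ with $\mathbb Ed_{\rm Ham}\le\sqrt{l\,\mathrm{KL}(Q\|P)/2}$.*

**Lemma D.2.** *Let $z$ be sub-Gaussian with proxy $2K$, and let $E$ be an event of probability at least $1/(KH)$. Then $\|\mathbb E(z\mid E)\|^2\le CL$. Conditionally on $E$, the vector $z-\mathbb E(z\mid E)$ is sub-Gaussian with proxy $CL$.*

*Proof.* For every unit $u$, we have $\mathbb E[\exp\{(u^\top z)^2/C\}\mid E]\le2KH$. By Jensen's inequality, the conditional sub-Gaussian norm of $u^\top z$ is at most $C\sqrt{\log(2KH)}$. Both claims follow. ∎

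**Lemma D.3.** *Let $Z$ have independent columns, each sub-Gaussian with proxy $v$. Let $\mathcal U$ and $\mathcal V$ be fixed sets of complexity at most $t$, where $t\ge1$. With probability at least $1-e^{-10t}$,*
$$|u^\top Zy|\le13\sqrt{vt}\,\|u\|\,\|y\|\qquad\text{for all }u\in\mathcal U,\ y\in\mathcal V.$$

*Proof.* Take a $1/4$-net of the unit sphere of each subspace. This uses at most $(9e)^t$ points on each side. The supremum over unit vectors is at most twice the maximum over the nets. A fixed pair exceeds $\sqrt{40vt}$ with probability at most $2e^{-20t}$, and $2(9e)^{2t}e^{-20t}\le e^{-10t}$. ∎

**Lemma D.4.** *Let $Z$ be a $(p-k)\times H$ standard normal matrix, with $k$ fixed and $H/p\to\gamma\in(0,\infty)$. Then $\|Z\|^2/p\to b=(1+\sqrt\gamma)^2$ in probability. Let $P$ be an independent orthogonal projection of rank $k$, and let $\vartheta>\gamma+\sqrt\gamma$. The $k$ largest eigenvalues of $Z^\top Z/p+\vartheta P$ converge in probability to $b'=\vartheta+\vartheta/(\vartheta-\gamma)>b$.*

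The first statement is due to Geman (1980). The second is Theorem 2.1 of Benaych-Georges and Nadakuditi (2011), applied to the Marchenko–Pastur law. The Cauchy transform of that law equals $1/(\gamma+\sqrt\gamma)$ at $b$, and its inverse is $y\mapsto1/y+1/(1-\gamma y)$.
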